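# Optimal Kernel Design Under Planar Order Constraints in $O(Q\log\log Q)$ Expected Time, with Root and Leaves on One Face

Claude

*Autonomous unpublished manuscript*

*Abstract*—Baraniuk and Jones solved the linear program of optimal kernel design in $O(Q\log Q)$ time when its $Q$ variables must be nonincreasing along a rooted tree. We obtain a smaller bound for a larger class of constraints. The tree may be replaced by any planar acyclic graph whose root and leaves lie on one face, such as the two-dimensional grid order. For these graphs we find an exact optimum in $O(Q\log\log Q)$ expected time, or deterministically in $O(Q\log Q/\log\log Q)$ time. If only the leaves share a face, the time is $O(Q\log Q)$. The data are arbitrary real numbers, and the bounds count arithmetic operations and comparisons. The best published bound of this kind that we know for the grid is $O(Q^2)$. The algorithm rests on the fact that $O(\log Q)$ significant bits of the optimal multiplier, measured from the median of the data, suffice to eliminate a quarter of the variables.

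## I. INTRODUCTION

The optimal-kernel time-frequency representation of Baraniuk and Jones [1], [2] selects, for each signal, the kernel of given volume that passes the most ambiguity-function energy. The kernel must not increase along the branches of a tree $\mathcal T$ with root $0$. With $p(k)$ denoting the parent of node $k$, the problem is as follows.

**Linear Program 2 of [1] (LP2)**

$$\max_\Psi\sum_{k\in\mathcal T}B(k)\Psi(k),\qquad B\ge0,$$

subject to

$$\Psi(0)=1,\qquad 0\le\Psi(k)\le\Psi[p(k)]\quad(k\ne0),\qquad \sum_k\Psi(k)\le\gamma .$$

The main result of [1] (Theorems 2 and 5) is that the condensing sort and select algorithm solves LP2 on $Q$ nodes in $O(Q\log Q)$ time. That algorithm repeatedly merges a node of large value into its parent, so it needs the parent to be unique.

Trees are now well understood. Fernández-Baca and Slutzki [3] gave linear-time parametric search on graphs of bounded treewidth. Carlson and Eppstein [4] found maximum-mean subtrees in linear time, by a method that carries over to LP2. Dose, Furini, and Locatelli [5] recently studied the same program as a relaxation of the precedence-constrained knapsack problem.

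For constraint graphs of large treewidth, such as the sampling grid itself, the known bounds are higher.

- The parametric flow algorithm of Gallo, Grigoriadis, and Tarjan [6] takes $O(Q^2\log Q)$ time on planar graphs.
- The isotonic regression algorithm of Spouge, Wan, and Wilbur [7] gives $O(Q^2)$ on the grid.
- Megiddo's parametric search [8], combined with parallel shortest paths in grids [9], offers a route to near-linear time on the grid, with several logarithmic factors.
- For integer data of magnitude at most $U$, bisection on the multiplier of the volume constraint costs $O(Q\log(QU))$ on the grid.

We know of no earlier bound below $Q\log Q$ for the grid. We prove an expected bound of $O(Q\log\log Q)$ for arbitrary real data, on a class of planar graphs that contains both the grid and all rooted trees.

Several of our tools are borrowed. Contracting arcs of large flow goes back to Tardos [10] and Orlin [11]. Speeding up planar shortest paths with distance tables is due to Fakcharoenphol and Rao [12], and Italiano *et al.* [13] used tables on pieces of polylogarithmic size to obtain $\log\log$ bounds. The sampling argument follows Clarkson [14], and the trade-off in Section VI-B resembles Radzik's analysis of Newton's method [15]. Our contributions are the elimination round of Section IV and a way to make one set of tables serve all the multiplier values needed in a round.

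Section II states the problem and the main theorem. Section III treats trees, as a guide to the general algorithm of Section IV. Section V proves that algorithm correct, and Section VI bounds its running time. The two proofs that use planar embeddings are in the appendices.

## II. PROBLEM FORMULATION

### A. Preliminaries

Let $G=(V,E)$ be an acyclic directed graph without parallel arcs. If $(i,j)\in E$, then $i$ is a *parent* of $j$ and $j$ is a *child* of $i$. A set $S\subseteq V$ is *closed* if it contains all parents of its members. The set of arcs leaving $S$ is $\delta S$. A function evaluated on a set denotes its sum over that set.

*Definition 1:* A *frame* of $G$ is obtained by adding two nodes $s,t$, some arcs leaving $s$, and some arcs entering $t$, so that every node of $G$ has a parent and a child. We call $G$ *annular* if it has a planar frame. We call $G$ a *sector graph* if it has a planar frame containing the arc $(s,t)$.

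Every frame contains the one that joins $s$ only to parentless nodes and $t$ only to childless nodes. A suitable frame and its embedding can therefore be found in linear time [16].

Suppose a plane acyclic graph has a single parentless node, its root. It is annular if its childless nodes, the leaves, lie on one face. It is a sector graph if the root lies on that face too. Rooted trees and the product order on a rectangular grid are thus sector graphs.

As another example, bound each sample of a grid by every horizontal or vertical neighbor nearer the origin. This gives a sector graph on the upper half-plane and an annular graph on the whole plane.

As in [1], arithmetic operations and comparisons on reals take unit time. We assume that $Q$ exceeds a fixed constant.

### B. A Generalization of LP2

Continuing the numbering of [1], we consider the following problem.

**Linear Program 4 (LP4)**

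$$\max_\Psi\sum_{k\in V}B(k)\Psi(k)$$

subject to

$$0\le\Psi\le1,\qquad \Psi(j)\le\Psi(i)\quad\forall(i,j)\in E,\qquad \sum_kw(k)\Psi(k)=\gamma .$$

The data $B$ may have either sign. The input has $Q$ nodes, all of weight $w(k)=1$. Larger integer weights arise when nodes are merged. We write $n$ for the current number of nodes and $W=w(V)$, so that $n\le W\le Q$. The case $\gamma=0$ is trivial, and we assume $0<\gamma\le W$.

LP2 is a special case. Since $B\ge0$ there, moving a kernel toward the all-ones kernel never lowers its value. The volume may therefore be fixed at $\min(\gamma,Q)$. The condition $\Psi(0)=1$ is imposed by deleting the root and subtracting $1$ from the volume.

*Theorem 1:* Consider LP4 with $Q$ nodes of unit weight and arbitrary real data. An optimal kernel with at most one value other than $0$ and $1$ can be computed

1. for a sector graph, in $O(Q\log\log Q)$ expected time, by a randomized algorithm that is always correct;
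2. for a sector graph, deterministically in $O(Q\log Q/\log\log Q)$ time;
3. for an annular graph, deterministically in $O(Q\log Q)$ time.

### C. Levels

We use the standard connection between closed sets and isotonic regression (see, e.g., [17]). The *mean* of a node is $v(k)=B(k)/w(k)$. A *flow* is any function $f\ge0$ on $E$, and we put

$$B_f(k)=B(k)+\sum_jf(k,j)-\sum_if(i,k).$$

Let $x$ minimize $\sum_kw(k)(x(k)-v(k))^2$ among functions that are nonincreasing along arcs. We call $x(k)$ the *level* of $k$. Levels serve only in the analysis. By the Karush–Kuhn–Tucker conditions, a nonincreasing $x$ is the minimizer exactly when some flow $f^*$ satisfies

$$w(k)x(k)=B_{f^*}(k)\quad\forall k,\qquad f^*(i,j)=0\ \text{ whenever }x(i)>x(j).\tag{1}$$

The *level list* contains $w(k)$ copies of each $x(k)$, in nonincreasing order. Its entry in position $c=\lceil\gamma\rceil$ is the *critical level* $\lambda^*$. Define

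$$J_\lambda(S)=B(S)-\lambda w(S),\qquad g(\lambda)=\max_{S\text{ closed}}J_\lambda(S).$$

*Lemma 1:* A closed set $S$ maximizes $J_\lambda$ if and only if $\{x>\lambda\}\subseteq S\subseteq\{x\ge\lambda\}$ and $f^*(\delta S)=0$. In particular,

$$g(\lambda)=\sum_kw(k)\max(x(k)-\lambda,0).$$

The optimal value of LP4 is the sum of the first $\gamma$ entries of the level list, the last counted fractionally. It is attained by the kernel of volume $\gamma$ that is $1$ on $\{x>\lambda^*\}$, constant on $\{x=\lambda^*\}$, and $0$ elsewhere.

*Proof:* No arc enters a closed set. By (1),

$$J_\lambda(S)=\sum_{k\in S}w(k)(x(k)-\lambda)-f^*(\delta S),$$

and the last term vanishes for $S=\{x>\lambda\}$. This proves the statements about $J_\lambda$ and $g$. For a feasible kernel,

$$\sum_kB(k)\Psi(k)=\sum_kw(k)x(k)\Psi(k)-\sum_{(i,j)\in E}f^*(i,j)\,(\Psi(i)-\Psi(j)).$$

The first sum on the right is at most the stated value, and the second is nonnegative. The stated kernel attains both bounds. $\square$

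We transform instances by three operations.

- **Cut at $\lambda$.** Find a closed maximizer $S$ of $J_\lambda$. If $w(S)\ge\gamma$, set $\Psi=0$ outside $S$ and keep $S$, the *upper part*. Otherwise set $\Psi=1$ on $S$, subtract $w(S)$ from $\gamma$, and keep $V\setminus S$, the *lower part*.
- **Merge.** Given arcs that each join two nodes of equal level, add their reversals and contract every strongly connected component. Sum $B$ and $w$ over each component, and discard loops and duplicate arcs.
- **Mirror.** Reverse all arcs and replace $B,\gamma,\Psi$ by $-B,\ W-\gamma,\ 1-\Psi$.

*Lemma 2:* Cutting and merging preserve $\lambda^*$ and the levels of the remaining nodes. Mirroring negates the levels. Under each operation, an optimal kernel of the new instance gives an optimal kernel of the old one. Sector graphs remain sector graphs, and annular graphs remain annular.

*Proof:* The claims about mirroring are immediate.

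In a cut, $f^*(\delta S)=0$, so (1) holds separately on each part. Moreover, $S$ occupies an initial segment of the level list, and that segment sums to $B(S)$. The part kept is the one containing position $c$, so $\lambda^*$ is preserved. An optimal kernel on this part, extended by the assigned values, is feasible and has the value given in Lemma 1.

In a merge, $x$ is nonincreasing along the old arcs and the added arcs, so it is constant on each component. Summing (1) over components shows that the levels are unchanged. The level list and the optimal value are then unchanged too.

Finally, take a planar frame. For closed $S$, both $S\cup\{s\}$ and its complement are connected. Deleting either part therefore amounts to contracting it into $s$ or $t$. A merge also contracts connected sets, and it leaves an acyclic graph with every node on an $s$–$t$ path. Contraction preserves planarity, and an arc $(s,t)$ survives. $\square$

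After a cut at $\lambda$, the remaining levels are all at least $\lambda$ if the upper part was kept. They are all at most $\lambda$ otherwise.

## III. SOLUTION ON TREES

The following argument is essentially the pruning method of [4]. We include it as motivation and do not claim it as new.

*Proposition 1:* On a forest of rooted trees, LP4 can be solved in $O(Q)$ time.

*Proof:* At least $n/2$ nodes have at most one child. Call them candidates, and let $\lambda_0$ be the median of their means. A pass from leaves to roots and back finds the smallest and largest maximizers of $J_{\lambda_0}$, namely $\{x>\lambda_0\}$ and $\{x\ge\lambda_0\}$. If $\lambda^*=\lambda_0$, Lemma 1 gives the solution. Otherwise cut so that all remaining levels lie strictly on one side of $\lambda_0$.

Suppose they lie above. By (1), a remaining candidate with $v(k)\le\lambda_0<x(k)$ has an outgoing arc with $f^*>0$, so it shares the level of its only child. If they lie below, a remaining candidate with $v(k)\ge\lambda_0$ likewise shares the level of its parent. Merge along these arcs.

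At least $n/4$ nodes are deleted or take part in a merge. Hence $n$ falls by at least $n/8$ in $O(n)$ time, and the total cost is a geometric sum. $\square$

## IV. SOLUTION WITH SEVERAL PARENTS PER NODE

In any graph, a node whose mean differs from its level shares that level with some neighbor. The difficulty is to tell which neighbor. We do so by confining the levels to an interval much shorter than the distance from $\lambda^*$ to the median of the means.

### A. Certificates

Suppose all levels are at least $\lambda$. A *certificate for $\lambda$* is a flow $f$ whose *surplus* $a(k)=B_f(k)-\lambda w(k)$ is nonnegative at every node. One exists, since $f^*$ qualifies. For every closed $S$,

$$a(V\setminus S)+f(\delta S)=\sum_{k\notin S}w(k)(x(k)-\lambda)+f^*(\delta S),\tag{2}$$

because both sides equal $J_\lambda(V\setminus S)$. In particular, for $\theta\ge\lambda$,

$$a(V\setminus S)+f(\delta S)\le Q(\theta-\lambda)\qquad\text{when }S=\{x>\theta\}.\tag{3}$$

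### B. Bracketing the Critical Level

One certificate reveals the order of magnitude of $\lambda^*-\lambda$. For $z\ge0$, let $U_z$ be the smallest closed set that contains every node with $a(k)\ge z$ and has no leaving arc with $f\ge z$. Define $U_z^+$ in the same way, with $>z$ in both places.

Let $Z$ consist of $0$ and the values of $a$ and $f$. Let $z^*$ be the largest $z\in Z$ with $w(U_z)\ge c$. It exists because $U_0=V$.

*Lemma 3:* If $G$ is planar and $f$ is a certificate for $\lambda$, then

$$z^*/Q\le\lambda^*-\lambda\le4Qz^*.\tag{4}$$

Also, $U_0^+=\{x>\lambda\}$. Given $f$, both $z^*$ and $U_0^+$ can be found in $O(n\log\log Q)$ time.

*Proof:* Suppose $Q(x(k)-\lambda)<z$. By (3), the closed set $\{x>x(k)\}$ contains every node of surplus at least $z$ and has no leaving arc of flow at least $z$. It therefore contains $U_z$, and so $k\notin U_z$. Hence

$$k\in U_z\ \Longrightarrow\ x(k)-\lambda\ge z/Q.$$

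Next apply (2) to $S=U_z^+$. The left side has at most $n+|E|\le4Q$ terms, each at most $z$. All terms on the right are nonnegative. Hence

$$k\notin U_z^+\ \Longrightarrow\ x(k)-\lambda\le4Qz.$$

For $z\in Z$, the set $U_z^+$ equals $U_{z'}$ for the next larger $z'\in Z$, or is empty if there is none. Thus $w(U_{z^*})\ge c>w(U^+_{z^*})$. The two implications now give (4) and the formula for $U_0^+$.

To find $z^*$ without a full sort, we use a device of Gabow and Tarjan [18]. By repeated median selection, split the $O(n)$ values into $O(\log Q)$ groups of consecutive ranks, each of size at most $\lceil n/\log Q\rceil$. This costs $O(n\log\log Q)$.

Activate the corresponding nodes and arcs one group at a time, in decreasing order. A single incremental graph search grows $U_z$ and finds the group in which its weight reaches $c$. Sort that group and repeat the search, now activating its members one at a time. The sort and the searches cost $O(n)$. One more search gives $U_0^+$. $\square$

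### C. The Bracket, Narrow, and Condense Algorithm

A *narrowing procedure* receives an instance whose levels lie in a given interval of length $5Q^4\varepsilon$, with $\lambda^*$ strictly below the upper end. It changes the instance only by cuts. It either returns $\mu$ such that all remaining levels lie in $[\mu,\mu+\varepsilon]$, or reports that $W$ has fallen by at least half. Section VI gives two such procedures.

**Bracket, Narrow, and Condense Algorithm (BNCA)**

Input: $G$, $B$, $\gamma$. Output: $\Psi$.

While $n>1$, perform the following *round*.

1. **Split.** Let $\lambda_0$ be a median of the $n$ means, and cut at $\lambda_0$. If the lower part is kept, mirror the instance and negate $\lambda_0$. If now $\gamma=0$, set $\Psi=0$ on the remaining nodes and stop.
2. **Bracket.** Compute a certificate for $\lambda_0$ and the number $z^*$. If $z^*=0$, set $\Psi=1$ on $U_0^+$, give the other nodes the constant value that makes the volume $\gamma$, and stop. Otherwise cut at $\lambda_0+5Qz^*$ and put $\varepsilon=z^*/Q^3$.
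3. **Narrow.** Run a narrowing procedure on $[\lambda_0,\lambda_0+5Qz^*]$. If it reports that $W$ has halved, end the round.
4. **Condense.** Compute a certificate $f$ for $\mu$, and merge along all arcs with $f>Q\varepsilon$.

If the loop ends with one node, give it the value $\gamma/W$. On any termination, undo the merges and mirrorings to obtain $\Psi$ on the input nodes.

## V. OPTIMALITY OF THE BNCA

*Theorem 2:* On an annular graph, and with any narrowing procedure, the BNCA returns an optimal kernel with at most one value other than $0$ and $1$. Round $i=0,1,\dots$ starts with at most $Q(3/4)^{i/2}$ nodes.

*Proof:* After Step 1, all levels are at least $\lambda_0$, so the certificate in Step 2 exists. If $z^*=0$, Lemma 3 shows that $\lambda^*=\lambda_0$ and that Step 2 produces the kernel of Lemma 1.

If $z^*>0$, then $\lambda^*<\lambda_0+5Qz^*$. The cut in Step 2 preserves $\lambda^*$, so it keeps the lower part. The remaining levels lie in $[\lambda_0,\lambda_0+5Qz^*]$, an interval of length $5Q^4\varepsilon$, as Step 3 requires.

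Suppose the round reaches Step 4.

*Claim 1: Every arc with $f>Q\varepsilon$ joins nodes of equal level.*

An arc $(i,j)$ with $x(i)>x(j)$ leaves the set $\{x>x(j)\}$. By (3), its flow is at most $Q(x(j)-\mu)\le Q\varepsilon$.

*Claim 2: Every remaining node with $v(k)\le\lambda_0$ has an outgoing arc with $f>Q\varepsilon$.*

By (4),

$$\mu\ge\lambda^*-\varepsilon\ge\lambda_0+(Q^2-1)\varepsilon.$$

The surplus of $k$ is nonnegative, so

$$\sum_jf(k,j)\ge w(k)(\mu-v(k))\ge(Q^2-1)\varepsilon>(Q-1)\,Q\varepsilon .$$

The sum has at most $Q-1$ terms, which proves the claim.

By Claim 1 the merge is legitimate, and optimality follows from Lemma 2. Cuts assign only the values $0$ and $1$, and the last assignment adds at most one other value.

It remains to measure progress. At least half of the $n$ nodes present at the start of the round have mean at most $\lambda_0$. This holds with or without the change of sign in Step 1. By Claim 2, each of these nodes is deleted or lies in a merged component of two or more nodes. Contracting such a component removes at least half of its nodes. A completed round therefore lowers $n$ by at least $n/4$.

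A round that ends in Step 3 halves $W$. Neither $n$ nor $W$ ever increases, so every round that does not stop multiplies $nW$ by at most $3/4$. Since $n\le\sqrt{nW}$, the bound follows. $\square$

## VI. FAST ALGORITHM IMPLEMENTATION

### A. Cuts and Certificates

The next result applies known planar methods [19]–[21]. Appendix I gives the reduction.

*Theorem 3:* On a sector graph, a cut or a certificate takes $O(n)$ time, as does finding $\{x\ge\lambda\}$. On an annular graph, a cut takes $O(n\log\log Q)$ time and a certificate takes $O(n\log Q)$ time.

Plain bisection narrows with $O(\log Q)$ cuts, so it already extends the bound of [1] to sector graphs. The next two subsections improve on bisection.

### B. Narrowing with Means

*Lemma 4:* There is a deterministic narrowing procedure that uses $O(\log Q/\log\log Q)$ cuts, with $O(n)$ further work per cut.

*Proof:* Put $K=4+\lceil\sqrt{\log Q}\rceil$. Suppose the levels lie in a known interval of length $\Delta$. By (1), their weighted mean is $\bar v=B(V)/W$. Cut at $\bar v+\Delta/K$. If the lower part is kept, cut again at $\bar v-\Delta/K$.

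If the middle part survives, the new interval has length at most $2\Delta/K$. After $O(\log Q/\log K)$ such steps its length is at most $\varepsilon$.

Otherwise all surviving levels lie on one side of $\bar v$, at distance at least $\Delta/K$. Let $\rho$ be their share of the weight. The weighted deviations from $\bar v$ sum to zero, and no deviation exceeds $\Delta$ in magnitude. Hence $\rho\Delta/K\le(1-\rho)\Delta$, that is, $\rho\le K/(K+1)$. After $K$ such steps, $W$ has halved. $\square$

### C. Narrowing with Tables

In a sector graph, $g(\lambda)$ is given by a shortest path in the dual graph, whose arc lengths are affine in $\lambda$. We divide the dual into pieces of polylogarithmic size and tabulate the distances across each piece.

These distances are only piecewise affine in $\lambda$. However, a small random sample of pieces yields an interval around $\lambda^*$ on which almost all the tables are affine. Inside that interval, $g$ can be evaluated exactly in $O(n/\log Q)$ expected time. Appendix II proves the resulting bound.

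*Theorem 4:* For sector graphs with $n>\sqrt Q$, there is a randomized narrowing procedure that is always correct and takes $O(n\log\log Q)$ expected time.

### D. Analysis of Computational Complexity

*Proof of Theorem 1:* Apart from narrowing, a round uses at most two cuts and two certificates. It also uses $O(n\log\log Q)$ time for Lemma 3, and $O(n)$ time for the median, the merge, and bookkeeping. By Theorem 2 there are $O(\log Q)$ rounds, and their sizes are bounded by a fixed sequence with sum $O(Q)$.

With Lemma 4 and Theorem 3, a round costs $O(n\log Q/\log\log Q)$ on a sector graph and $O(n\log Q)$ on an annular graph. This proves parts 2 and 3.

For part 1, narrow by Theorem 4 whenever more than $\sqrt Q$ nodes remain, and by Lemma 4 otherwise. The calls of the second kind cost $O(\sqrt Q\log^2Q)$ in total. All other work has expected cost $O(n\log\log Q)$ per round. $\square$

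## VII. CONCLUSION

The kernel design problem can be solved exactly in $O(Q\log\log Q)$ expected time on every sector graph. For a half-plane of $O(L^2)$ samples this is $O(L^2\log\log L)$, of lower order than the FFT that follows it. The original $O(Q\log Q)$ bound extends to annular graphs, which cover the whole plane. As on trees, the kernel has at most one fractional value.

Linear time is optimal on trees (Proposition 1). We do not know whether it is attainable on all sector graphs. We also leave open whether the $O(Q\log\log Q)$ bound can be made deterministic or extended to annular graphs.

## APPENDIX I: PROOF OF THEOREM 3

Let $H$ be an embedded planar frame. A nonempty proper subset of its nodes has no entering arc exactly when it has the form $S\cup\{s\}$ with $S$ closed in $G$. Write $C(S)$ for the set of arcs of $H$ that leave $S\cup\{s\}$. Every directed $s$–$t$ path contains exactly one arc of $C(S)$. Every arc lies in some $C(S)$: take its tail together with the ancestors of its tail.

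Choose one parent in $H$ for each node of $G$. This forms an *out-tree* from $s$. Choosing one child for each node similarly forms an *in-tree* to $t$.

Give the out-tree arc entering $k$ the length $\ell_\lambda=J_\lambda(T_k)$, where $T_k$ is the subtree rooted at $k$. Give all other arcs length $0$. At each $k\in V$, incoming length minus outgoing length equals $B(k)-\lambda w(k)$. Summing over $V\setminus S$ gives

$$\ell_\lambda(C(S))=J_\lambda(V)-J_\lambda(S).\tag{5}$$

Thus a shortest $C(S)$ gives a maximizer of $J_\lambda$.

For certificates, it suffices to find $F\ge0$ on the arcs of $H$ that has the same net inflow as $\ell_\lambda$ at each node of $G$ and vanishes on every shortest $C(S)$. Indeed, if all levels are at least $\lambda$, then $C(V)$ is shortest, so $F$ vanishes on the arcs entering $t$. The restriction of $F$ to $G$ then has surplus $F(s,k)\ge0$ at $k$, read as $0$ if there is no arc $(s,k)$.

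*Sector graphs.* Let $H$ contain $(s,t)$. Form its planar dual, directing the dual $e^*$ of each arc $e$ from the left of $e$ to the right. Both sides of each $C(S)$ are connected. By cycle–cut duality, the sets $C(S)$ therefore correspond exactly to the simple directed cycles of the dual.

All these cycles use the dual of $(s,t)$, which runs from $\tau$ to $\sigma$, say. Deleting it leaves a plane acyclic graph $D$ with three properties.

- The $\sigma$–$\tau$ paths of $D$ correspond to the closed sets of $G$, with lengths given by (5).
- Every directed path of $D$ extends to a $\sigma$–$\tau$ path.
- Each node of $G$ lies in its own face of $D$. The one remaining face, which we call the outer face, contains $s$ and $t$ and has $\sigma$ and $\tau$ on its boundary.

A pass in topological order computes all distances $\operatorname{dist}(u)$ from $\sigma$, and a shortest path to $\tau$. Breaking ties in favor of larger $w(S)$, by comparing the slopes of the lengths in $\lambda$, gives $\{x\ge\lambda\}$.

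Following Hassin [19], put $F(s,t)=0$, and for every other arc put

$$F(e)=\ell_\lambda(e)+\operatorname{dist}(\text{tail of }e^*)-\operatorname{dist}(\text{head of }e^*).$$

This is nonnegative and vanishes along shortest paths. The added terms telescope around each node of $G$, so net inflows are unchanged. All of this takes $O(n)$ time.

*Annular graphs.* We use two results on directed planar graphs with $N$ nodes and nonnegative capacities. A maximum $s$–$t$ flow can be found in $O(N\log N)$ time [20]. A global minimum cut can be found in $O(N\log\log N)$ time [21], with ties broken deterministically as noted in [21, Sec. 2].

Route one unit from $s$ to $t$ through each arc of $H$, along the two trees. Subtree sums give the total $P$ of these routes in $O(n)$ time. It is positive on every arc, is conserved at the nodes of $G$, and has the same sum on every $C(S)$.

Choose $\Lambda$ so that $\ell_\lambda+\Lambda P\ge0$, and use these numbers as capacities. Add the reversal of each arc, with capacity exceeding the sum of those numbers. The source side of a minimum cut then has no entering arc of $H$. Hence the global minimum cuts and the minimum $s$–$t$ cuts are both exactly the shortest sets $C(S)$, and [21] finds one.

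If $\varphi$ is the net flow on each arc of $H$ in a maximum flow, then $F=\ell_\lambda+\Lambda P-\varphi$ has the required properties. $\square$

## APPENDIX II: PROOF OF THEOREM 4

We use the graph $D$ of Appendix I and two published results.

- **Division [22].** Let a triangulated plane graph have $N$ vertices, and let $r\le N$ exceed a fixed constant. In $O(N)$ time, its edges can be covered by $O(N/r)$ subgraphs, called *pieces*, each of size $O(r)$. Each piece shares $O(\sqrt r)$ vertices with the other pieces. These vertices lie on $O(1)$ faces of the piece, called *holes*.
- **Distances from a face [23].** Let a plane directed graph of size $N$ have nonnegative lengths, and fix one face. After $O(N\log N)$ preprocessing, the distance from any vertex of that face to any vertex can be found in $O(\log N)$ time.

Put $q=\lceil\log Q\rceil$ and $r=q^3$. Make $D$ simple by subdividing each arc $e^*$. The first half keeps the name, the length, and the crossing with $e$; the second half has length $0$. The graph now has $\Theta(n)$ vertices.

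Triangulate it with auxiliary edges, compute the division, and discard the auxiliary edges. The *terminals* are $\sigma$, $\tau$, and the vertices shared by pieces.

*Lemma 5:* In $O(n)$ total time, each piece can be replaced by $O(1)$ of its subgraphs, called *patches*, so that every directed path of the piece lies in some patch. Each patch contains the terminals of its piece, and all of them lie on its outer face.

*Proof:* Each hole meets some face of $D$. If this is the outer face, nothing is needed. Otherwise let $k$ be the node of $G$ in that face.

The out-tree path from $s$ to $k$ and the in-tree path from $k$ to $t$ together form a directed $s$–$t$ path. A directed path of $D$ is part of some $C(S)$, so it crosses this $s$–$t$ path at most once. It therefore avoids one of the two tree paths entirely.

For each hole, choose one of its two tree paths and delete the duals of that path's arcs from the piece. The chosen path then connects the hole to the outer face. The $2^{O(1)}$ combinations of choices give the patches. After a depth-first numbering of the trees, membership of an arc in a tree path is tested in constant time. $\square$

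For terminals $u,y$ of a patch $R$, let $d_R(u,y;\lambda)$ be the distance from $u$ to $y$ within $R$. It is either infinite for all $\lambda$, or concave and piecewise affine in $\lambda$. The breakpoints of these functions are the *breakpoints of $R$*.

For a given $\lambda$, the table of all $O(r)$ values $d_R$ takes $O(r\log r)$ time by [23]. To apply that result, first make the lengths nonnegative by adding a large multiple of the difference in topological position. This changes each distance by a known amount. Then treat the components separately, adding reverse arcs of prohibitive length to detect unreachable pairs.

*Lemma 6:* A patch has $O(r^2)$ breakpoints. Those in a given interval can be listed in $r^{O(1)}$ time.

*Proof:* Fix terminals $u,y$ at finite distance, a $\sigma$–$u$ path, and a $y$–$\tau$ path. With this prefix and suffix, the $u$–$y$ paths of $R$ correspond to a family $\mathcal F$ of closed sets.

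If $X=S\cup\{s\}$, the indicator of $(i,j)\in C(S)$ is $1_X(i)-1_X(j)$. Hence, as multisets,

$$C(S\cup S')+C(S\cap S')=C(S)+C(S').$$

For $S,S'\in\mathcal F$, both paths on the left therefore contain the prefix and suffix, and otherwise use only arcs of $R$. So $\mathcal F$ is closed under union and intersection.

Let $S$ and $S'$ maximize $J_\lambda$ and $J_{\lambda'}$ over $\mathcal F$, where $\lambda<\lambda'$. Comparison with their union and intersection gives

$$J_\lambda(S'\setminus S)\le0\le J_{\lambda'}(S'\setminus S).$$

Since weights are positive, this forces $S'\subseteq S$.

The sets belonging to successive affine segments of $d_R(u,y;\cdot)$ thus form a decreasing chain. Along such a chain, an arc enters $C(S)$ at most once. Each change of path brings in an arc of $R$, so this pair of terminals has $O(r)$ breakpoints. The method of Eisner and Severance [24] lists them with $O(r)$ shortest-path computations. There are $O(r)$ pairs. $\square$

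*Lemma 7:* In $O(n\log\log Q)$ time one can find a random subinterval $[\alpha,\beta]$ of the given interval, with $\alpha\le\lambda^*<\beta$, such that the expected fraction of patches having a breakpoint in $(\alpha,\beta)$ is at most $2/(q+1)$.

*Proof:* Draw $q$ patches independently and uniformly. List and sort their breakpoints in the given interval, together with its two ends. This takes $(\log Q)^{O(1)}=o(n)$ time, because $n>\sqrt Q$.

We have $\lambda\le\lambda^*$ if and only if $w(\{x\ge\lambda\})\ge c$. Theorem 3 decides this in $O(n)$ time without changing the instance. A binary search with $O(\log(qr^2))=O(\log\log Q)$ such tests finds consecutive entries $\alpha\le\lambda^*<\beta$.

For a patch $R$, let $b^+(R)$ be its least breakpoint above $\lambda^*$, and let $b^-(R)$ be its greatest breakpoint not above $\lambda^*$. Use $\pm\infty$ where there is none. If $R$ has a breakpoint in $(\alpha,\beta)$, then either $b^+(R)$ is strictly smaller than $b^+$ of every sampled patch, or $b^-(R)$ is strictly larger than $b^-$ of every sampled patch.

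Let $R$ be one further independent uniform draw. By symmetry among the $q+1$ draws, each of these two events has probability at most $1/(q+1)$. $\square$

Call a patch *bad* if it has a breakpoint in $(\alpha,\beta)$, and *good* otherwise. Compute all tables at $\alpha$, $\beta$, and $(\alpha+\beta)/2$, in $O(n\log r)$ time. By concavity, a patch is good exactly when each finite entry at the midpoint is the average of its two end values. Any entry of a good patch, at any $\lambda\in[\alpha,\beta]$, is then available in constant time by interpolation.

*Lemma 8:* Let $N_b$ be the number of bad patches. After $O(n)$ further preprocessing, $g(\lambda)$ can be evaluated for any $\lambda\in[\alpha,\beta]$ in time

$$O\!\left(\frac{n\log^3r}{\sqrt r}+rN_b\right).$$

*Proof:* Keep the arcs of the bad patches. Replace each good patch by an arc of length $d_R(u,y;\lambda)$ for every ordered pair of distinct terminals at finite distance.

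Each new arc represents a path of $D$. Conversely, a path between terminals splits at terminals into subpaths, each within one piece and hence within one patch. Distances from $\sigma$ to terminals are therefore preserved, and they are finite. We compute them in the topological order of $D$, and (5) gives $g(\lambda)=J_\lambda(V)-\operatorname{dist}(\tau)$.

Arcs of bad patches are relaxed one at a time, at total cost $O(rN_b)$. Arcs of a good patch are relaxed in batches, prepared as follows.

Join a new vertex to all terminals of the patch. By Lemma 5 the result is planar, and an embedding gives a cyclic order of the terminals around the new vertex. Two paths in the patch whose ends alternate in this order must meet.

Halve the topologically sorted list of terminals recursively. This partitions the pairs $(u,y)$ with $u$ earlier than $y$ into rectangles $A\times Y$, with all of $A$ earlier than all of $Y$. Split each rectangle further by recursively halving $A\cup Y$ in cyclic order. In each resulting rectangle, $A$ and $Y$ lie in disjoint cyclic intervals. Each terminal occurs in $O(\log^2r)$ rectangles.

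Remove from each rectangle the columns that have no finite entry. None of this depends on $\lambda$, and it costs $O(r)$ per patch.

Number the terminals of a rectangle so that their cyclic order is $u_1,\dots,u_{|A|},y_{|Y|},\dots,y_1$. For $i<i'$ and $j<j'$, any $u_i$–$y_{j'}$ path meets any $u_{i'}$–$y_j$ path. Exchanging their final parts gives

$$d_R(u_i,y_j)+d_R(u_{i'},y_{j'})\le d_R(u_i,y_{j'})+d_R(u_{i'},y_j).\tag{6}$$

Let $i(j)$ be the least index minimizing $\operatorname{dist}(u_i)+d_R(u_i,y_j)$. Then $i(j)$ is nondecreasing in $j$. Otherwise take $j<j'$ with $i=i(j')<i(j)=i'$. The right side of (6) is finite, and adding the two minimality inequalities, one of which is strict, contradicts (6).

All column minima can therefore be found in $O((|A|+|Y|)\log r)$ time, by solving the middle column and recursing on both sides. We do this as soon as the distance of the topologically last vertex of $A$ is final, which is before any vertex of $Y$ is reached. A good patch costs $O(\sqrt r\log^3r)$, and there are $O(n/r)$ patches. $\square$

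*Proof of Theorem 4:* The constructions above take $O(n\log\log Q)$ time. Since $r=q^3$, Lemmas 7 and 8 show that the cost bound for one evaluation of $g$ has expectation $O(n/\log Q)$.

By Lemma 1, the function $g(\lambda)+(c-\tfrac12)\lambda$ has slope $c-\tfrac12-w(\{x>\lambda\})$ away from its breakpoints. It is therefore strictly decreasing up to $\lambda^*$ and strictly increasing afterward.

Since $\beta-\alpha\le5Q^4\varepsilon$, ternary search with $O(\log Q)$ evaluations finds an interval $[\alpha',\beta']$ that contains $\lambda^*$ and has length at most $\varepsilon/3$. The bound on the number of evaluations does not depend on the sample, so the search takes $O(n)$ expected time.

Finally, cut at $\mu=\alpha'-\varepsilon/3$ and at $\beta'+\varepsilon/3$. The critical level lies strictly between these numbers and survives both cuts. All remaining levels therefore lie in $[\mu,\mu+\varepsilon]$. $\square$
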